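# Limits on the Q-Order of Newton Interior-Point Steps for Degenerate Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wright's infeasible-interior-point algorithm for monotone linear complementarity problems has Q-order 2 when a strictly complementary solution exists. We ask what order its steps can deliver without this assumption, when the nonnegative centering parameter and step lengths are chosen freely. The threshold is $\sqrt5-1$ if the total step length is at most 2, and $(1+\sqrt{17})/4$ if it is unrestricted. For iterates whose complementarity products stay above a fixed power of the gap, higher orders fail in two senses. In exact arithmetic, on an example of size $4T+3$, they last for only $O(\log T)$ consecutive steps among the first $T$, provided that the gap and the infeasibility fall at the same rate and each step removes at least a fixed fraction of the infeasibility. Asymptotically, in large enough dimension, they are destroyed by perturbations as small as any prescribed power of the gap. Every order below the threshold is attained locally on every monotone problem with $n\ge2$ whose solution is unique and has exactly one degenerate index.

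## 1 Introduction

Given a positive semidefinite $n\times n$ matrix $M$ and a vector $h$, the monotone linear complementarity problem (LCP) asks for a pair $z=(x,y)$ with

$$y=Mx+h,\qquad (x,y)\ge0,\qquad x^Ty=0. \tag{1}$$

An index $i$ is *degenerate* at a solution if $x_i=y_i=0$ there. A solution with no such index is *strictly complementary*.

Wright [12] gave a polynomial infeasible-interior-point algorithm for (1) in which the gap $\mu=x^Ty/n$ converges with Q-order 2 whenever a strictly complementary solution exists. Its steps combine two Newton directions, with lengths $\varphi$ and $\theta$, so that the gap and the infeasibility decrease at essentially the same rate. On the basis of an example of Ye and Anstreicher [13], he suggested that problems without strict complementarity would call for another approach.

Later work supports this view. Monteiro and Wright [6] proved that a class of Newton interior-point methods converges at best linearly on such problems. El-Bakry, Tapia, and Zhang [2] identified the convergence factor as $1/4$ when the step lengths tend to one. Superlinear convergence was recovered by changing the directions, either by estimating the optimal partition (Mizuno [5], Potra and Sheng [9]) or by using higher derivatives of the path (Sturm [11]; Stoer, Wechs, and Mizuno [10]). These results leave open what the original directions can achieve when the parameters are chosen as well as possible. In particular, step lengths near 2 are known to accelerate Newton's method at singular solutions [3, 4, 8].

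In this paper, we allow any centering parameter $\sigma\ge0$ and any lengths $\varphi\in[0,1]$, $\theta\ge0$. They may be chosen with full knowledge of the problem. We distinguish two cases, each with its own threshold $q_*$:

$$\begin{aligned}
&\textbf{Case I:} &&\varphi+\theta\le2, &&q_*=\sqrt5-1\approx1.236;\\
&\textbf{Case II:} &&\varphi+\theta\ \text{unrestricted}, &&q_*=(1+\sqrt{17})/4\approx1.281.
\end{aligned}$$

Call step $k$ *$q$-fast* if $\mu_{k+1}\le\mu_k^q$. We prove three kinds of results.

* **Exact arithmetic** (Theorems 5.2 and 5.3). Suppose that, as in [12], the gap stays proportional to the infeasibility and $\varphi$ is bounded away from zero. For each $T$ there are an LCP of size $4T+3$ and well-centered starting points near its solution from which, for $q>q_*$, at most $O(\log T)$ consecutive steps among the first $T$ are $q$-fast. Case II assumes $x_iy_i\ge\mu^p$ for some fixed $p$. Case I needs no centrality condition, and there the average order over these steps is also at most $4^{1/3}$.
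* **Small perturbations** (Theorem 5.4). For each $q>q_*$ and $p\ge2$ there is an LCP of size $O(\log p)$ on which perturbations of size $\mu^p$ hold the asymptotic Q-order to at most $q$. The iterates must satisfy $x_iy_i\ge\mu^p$. They may be feasible, or have a residual of size $O(\mu)$ in a specified direction.
* **Sharpness** (Theorem 6.2). Every order $q<q_*$ is attained locally, under the same restrictions and perturbations, on every monotone LCP with $n\ge2$ whose solution is unique and has exactly one degenerate index. Our examples belong to this class.

Thus the steps of [12] can converge superlinearly without strict complementarity, but in both settings their order falls well short of 2. To our knowledge, no bounds of this kind have been published. We make no claim about negative centering parameters, or about unperturbed iterations beyond the horizon $T$.

Our example is the scalar degenerate problem $y=x$ with redundant constraints added. Redundant constraints were used to slow down path-following methods in [1], and letting the dimension grow with the horizon is a standard device [7]. The alternation of single and double steps in Section 6 is borrowed from the work on singular equations cited above.

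The paper is organized as follows. Section 2 specifies the steps and the example. Section 3 contains estimates for a single step, and Section 4 bounds the length of a run of fast steps. The limits on the order are derived in Section 5. We show in Section 6 that the two thresholds are sharp.

Iteration indices are superscripts on vectors and their components, and subscripts on scalars. When discussing one step, we omit the index, mark new values by $+$, and write $\Delta x=x^+-x$, and so on. The vector of ones is $e$. The Q-order of $\mu_k\to0$ is $\liminf_k\log\mu_{k+1}/\log\mu_k$.

## 2 The Steps and the Example

For $(x,y)>0$, let $X=\mathrm{diag}(x)$, $Y=\mathrm{diag}(y)$, $w=XYe$, and $r=y-Mx-h$. The two directions of [12] solve

$$\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}u\\v\end{bmatrix}=\begin{bmatrix}r\\\sigma\mu e-w\end{bmatrix},\qquad
\begin{bmatrix}M&-I\\Y&X\end{bmatrix}\begin{bmatrix}\bar u\\\bar v\end{bmatrix}=\begin{bmatrix}0\\\sigma\mu e-w\end{bmatrix}.$$

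By a *step* we mean any move

$$z^+=z+\varphi(u,v)+\theta(\bar u,\bar v)>0,\qquad \sigma\ge0,\quad \varphi\in[0,1],\quad\theta\ge0.$$

Put

$$\alpha=\varphi+\theta,\qquad m=1-\alpha,\qquad s=\alpha\sigma\mu\ge0.$$

The step is determined by $r^+=(1-\varphi)r$ and the equations

$$y_ix_i^++x_iy_i^+=(1+m)w_i+s, \tag{2}$$

which can also be written as

$$w_i^+=mw_i+s+\Delta x_i\Delta y_i. \tag{3}$$

The residual never changes direction. We therefore write $r^k=\nu_k\bar r$, where $\bar r$ is fixed and $\nu_{k+1}=(1-\varphi_k)\nu_k$.

We use two conditions on a sequence of steps. The *equal-rate condition*, with constants $\bar\varphi>0$ and $\beta\ge1$, is

$$\varphi_k\ge\bar\varphi,\qquad \beta^{-1}\nu_k\le\mu_k\le\beta\nu_k. \tag{E}$$

With the normalization $\nu_0=\mu_0$, the algorithm of [12] satisfies (E), by Lemma 3.1, Theorem 4.4, and the acceptance test of that paper. The *weak centrality condition*, with exponent $p\ge2$, is

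$$w_i^k\ge\mu_k^p\quad\text{for all } i. \tag{C}$$

For small gaps, this is much weaker than the usual requirement $w_i\ge\gamma\mu$.

Our example, $\mathrm{LCP}(N)$, has $n=2N+1$ components, indexed by $i=0,\pm1,\dots,\pm N$. With index 0 listed first, its data and residual direction are

$$M=\begin{bmatrix}1&-e^T\\e&0\end{bmatrix},\qquad h_i=|i|,\qquad \bar r_i=i^2.$$

It is monotone because $x^TMx=x_0^2$. It expresses the optimality conditions for minimizing $x_0^2/2$ subject to $x_0\ge0$ and two copies of each constraint $x_0\ge-1,\dots,x_0\ge-N$. Its only solution is $(0,h)$, at which 0 is the only degenerate index.

Write $a=x_0$ and $t=\sum_{i\ne0}x_i$. A point with residual $\nu\bar r$ satisfies

$$y_0=a-t,\qquad y_i=a+|i|+\nu i^2\quad(i\ne0). \tag{4}$$

## 3 Technical Results

In Sections 3–5, all iterates are positive points of $\mathrm{LCP}(N)$ that satisfy (4) with $0\le\nu\le\beta\mu$.

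We write $A\lesssim B$, or $A=O(B)$, when the implied constant depends only on $N,\beta,\bar\varphi,p,q$ and the number of steps under consideration. It never depends on the iterates or on the step parameters. All gaps are assumed to lie below a threshold that depends on the same quantities, and $o(\cdot)$ refers to the limit of small gaps, with the same uniformity.

Since $y_i\ge\max(1,a)$ for $i\neq0$ and $a^2=w_0+at$, we have

$$t<a,\qquad y_0<a,\qquad t\le n\mu,\qquad w_0\le a^2\le n\mu. \tag{5}$$

For small $\mu$, it follows that $a\le1$, $\nu\le1$, and $1\le y_i\le N+1$ for $i\ne0$.

For $i\ne0$, equation (2) gives

$$x_i^+=m_ix_i+s/y_i,\qquad m_i=m-\frac{\Delta a+i^2\Delta\nu}{y_i}. \tag{6}$$

Components $i$ and $-i$ undergo the same affine map. Hence their difference $d_i=x_i-x_{-i}$ satisfies

$$d_i^+=m_id_i,\qquad |d_i|\le n\mu. \tag{7}$$

The gap cannot become small unless all these differences do. Our first lemma limits the rate at which one step can shrink most of them. Define

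$$\omega=|m|+|\Delta a|+|\Delta\nu|.$$

**Lemma 3.1** *There is $c_0=c_0(N)>0$ such that, at each step, $|m_i|\ge c_0\omega$ for all but at most two $i\in\{1,\dots,N\}$.*

*Proof.* By (4) and (6), $y_im_i=P(i)$, where

$$P(\xi)=(ma-\Delta a)+m\xi+(m\nu-\Delta\nu)\xi^2.$$

Since $a,\nu\le1$, the absolute values of the coefficients of $P$ sum to at least $\omega/3$. By Lagrange interpolation, this sum is at most a constant, depending on $N$, times the largest value of $|P|$ at any three distinct points of $\{1,\dots,N\}$. The claim follows because $y_i\le N+1$. ∎

We say that $i$ *survives* a step if $|m_i|\ge c_0\omega$. If $N>2k$, some index survives all of the first $k$ steps. For any such index, (7) gives

$$n\mu_k\ge|d_i^k|\gtrsim|d_i^0|\prod_{j<k}\omega_j. \tag{8}$$

Next we bound $\omega$ from below. Call an iterate *heavy* if $w_0\ge\mu/2$ and *light* otherwise. At a light iterate, some $i\ne0$ has $w_i\ge\mu$.

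**Lemma 3.2** *Let $1<q<2$, and let the step from $z$ to $z^+$ be $q$-fast. Then:*

*(i) $|w_0^+-w_1^+|\lesssim\omega(\mu+\sqrt{\mu^+})$.*

*(ii) If $z^+$ is light, then $\omega\gtrsim\mu^+/\mu$.*

*(iii) If $z$ is heavy, then $m\le-1/2$ and $|m|\,|w_0-w_1|\ge\mu/4$.*

*(iv) If $z$ is light, then $y_0^+\ge y_0/3$ and $a\lesssim\mu^{q/2}$.*

*Proof.* From (3) and $\Delta y_0=\Delta a-\Delta t$, we have for $i\ne0$ that

$$w_0^+-w_i^+=m(w_0-w_i)+(\Delta a)^2-R_i, \tag{9}$$

where $R_i=\Delta a\,\Delta t+\Delta x_i(\Delta a+i^2\Delta\nu)$. By (5), $|R_i|\lesssim(|\Delta a|+|\Delta\nu|)\mu$. Thus $R_i$ is both $O(\omega\mu)$ and $o(\mu)$. The left side of (9) has absolute value at most $n\mu^+=o(\mu)$.

For (i), these bounds give

$$|w_0^+-w_1^+|\le O(\omega\mu)+\min(\omega^2,n\mu^+)\le O(\omega\mu)+\omega\sqrt{n\mu^+}.$$

For (ii), choose $i\ne0$ with $w_i^+\ge\mu^+$. Then (9) yields

$$\mu^+/2\le w_i^+-w_0^+\le|m|n\mu+|R_i|\lesssim\omega\mu.$$

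For (iii), we have $a^2\ge\mu/2$ and $(a^+)^2=o(\mu)$, so $(\Delta a)^2\ge(1/2-o(1))\mu$. Equation (9) with $i=1$ now gives the second assertion. For the first, (2) and $s\ge0$ imply

$$(1+m)w_0\le y_0a^++ay_0^+\le2aa^+=o(\mu),$$

so $1+m\le o(1)$.

For (iv), choose $i\ne0$ with $w_i\ge\mu$. By (9), $m(w_i-w_0)\ge-o(\mu)$, and hence $m\ge-o(1)$. Also $a>x_i\ge\mu/(N+1)$, so $t^+\le n\mu^+=o(a)$. Substituting $a^+=y_0^++t^+$ into (2), we find that

$$2ay_0^+\ge(a+y_0)y_0^+=y_0\big((1+m)a-t^+\big)+s\ge\tfrac23ay_0.$$

Therefore $y_0^+\ge y_0/3$. Finally, $a=y_0+t\le3a^++n\mu\lesssim\mu^{q/2}$. ∎

## 4 Runs of Fast Steps

In this section, $q_*<q<2$ and

$$\kappa=\frac12+\frac1q\in\Big(1,\frac32\Big).$$

By Lemma 3.2(iv), light iterates reduce $y_0$ at most linearly, so a long run of fast steps that obeys (C) must contain heavy iterates. We show that each passage through heavy iterates makes the surviving differences grow relative to the gap.

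**Lemma 4.1** *Let $k\ge j+2$. Suppose that steps $j,\dots,k-1$ are $q$-fast and that $z^{j+1},\dots,z^{k-1}$ are heavy. Then*

$$\mu_j\,\omega_j\omega_{j+1}\cdots\omega_{k-1}\gtrsim\mu_{j+1}^\kappa.$$

*Proof.* Apply Lemma 3.2(iii) at step $j+1$ and Lemma 3.2(i) at step $j$. This gives

$$\mu_{j+1}\lesssim\omega_{j+1}\,|w_0^{j+1}-w_1^{j+1}|\lesssim\omega_j\omega_{j+1}\big(\mu_j+\sqrt{\mu_{j+1}}\big).$$

Since $\mu_j\ge\mu_{j+1}^{1/q}$ and $\kappa>1$, we obtain

$$\mu_j\omega_j\omega_{j+1}\gtrsim\min\big(\mu_{j+1},\,\mu_j\sqrt{\mu_{j+1}}\big)\ge\mu_{j+1}^\kappa.$$

Each remaining factor is at least $1/2$, by Lemma 3.2(iii). ∎

The next lemma accounts for the difference between the two cases.

**Lemma 4.2** *In Case I, suppose that steps $j$ and $j+1$ are $q$-fast, that $z^j$ is heavy, and that $z^{j+1}$ is light. Then $\mu_j\gtrsim\mu_{j+1}^{2-q}$.*

*Proof.* At step $j$ we have $m\le-1/2$ and $m_i=m+o(1)<0$. Thus $x_i^+\le s$ for all $i\ne0$, by (6). Since $z^+$ is light, $\mu^+\le(N+1)s$.

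In Case I we have $1+m\ge0$, so (2) gives $s\le2aa^+$. Using (5) to bound $a$, and Lemma 3.2(iv) at step $j+1$ to bound $a^+$, we conclude that $\mu^+\lesssim\mu^{1/2}(\mu^+)^{q/2}$. ∎

Define

$$\rho=\min\Big(q^2,\frac1{2-q}\Big)\ \text{ in Case I},\qquad \rho=q\ \text{ in Case II}.$$

The thresholds arise from the following equivalences, valid for $1<q<2$:

$$\frac1{2-q}>\frac12+\frac1q\iff q>\sqrt5-1,\qquad q>\frac12+\frac1q\iff q>\frac{1+\sqrt{17}}4. \tag{10}$$

For $q>q_*$ we also have $q^2>3/2>\kappa$. Hence $\epsilon=1-\kappa/\rho$ lies in $(0,1)$ in both cases. Given $p\ge2$, set

$$k_1=\lceil\log_q(p/\epsilon)\rceil,\qquad k_2=\lceil\log_q(3p)\rceil,\qquad \ell(q,p)=k_1+k_2+1.$$

Note that $\ell(q,p)\le C_q\log p$, where $C_q$ depends only on $q$ and the case. We can now prove the main result of this section.

**Theorem 4.3** *Let $q_*<q<2$, $p\ge2$, and $\ell=\ell(q,p)$. If $\mu_0$ is sufficiently small, no sequence $z^0,\dots,z^\ell$ has all of the following properties:*

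*(a) every step is $q$-fast;*

*(b) $w_0^k\ge\mu_k^p$ for every $k$;*

*(c) some index $i$ with $|d_i^0|\ge\mu_0^p$ survives every step.*

*Proof.* Suppose that such a sequence exists, and define

$$\Phi_k=\frac{\mu_0}{\mu_k}\prod_{j<k}\omega_j.$$

Then $\Phi_0=1$, while (8) and (c) give

$$\Phi_k\lesssim\mu_0^{1-p}. \tag{11}$$

We claim that $z^J$ is light whenever $k_1\le J\le\ell-2$. Assume instead that $z^J$ is heavy. Let $L=J+1$ if $z^{J+1}$ is light, and $L=J+2$ otherwise. Mark the indices $0$ and $L$, together with the indices of all light iterates between them. Note that $L-1$ is unmarked. Consider two consecutive marked indices $j<k$.

If $k=j+1$, then $k\ne L$, so $z^k$ is light. Lemma 3.2(ii) gives $\Phi_k\gtrsim\Phi_j$.

If $k\ge j+2$, then all iterates strictly between $j$ and $k$ are heavy. We check that

$$\mu_{j+1}\gtrsim\mu_k^{1/\rho}. \tag{12}$$

This follows directly from (a) in Case II, and also in Case I when $k\ge j+3$. In Case I with $k=j+2$, the choice of $L$ ensures that $z^k$ is light and that $k\le J+1\le\ell-1$. Then (12) follows from Lemma 4.2, applied to steps $j+1$ and $j+2$. Combining (12) with Lemma 4.1, we obtain

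$$\Phi_k/\Phi_j\gtrsim\mu_{j+1}^\kappa/\mu_k\gtrsim\mu_k^{-\epsilon}\ge1.$$

The last pair of marked indices is of this second kind. Multiplying over all pairs therefore gives

$$\Phi_L\gtrsim\mu_L^{-\epsilon}\ge\mu_0^{-\epsilon q^L}\ge\mu_0^{-p}.$$

This contradicts (11) for small $\mu_0$, and the claim is proved.

Lemma 3.2(iv) now applies to steps $k_1,\dots,\ell-2$. Using also (5) and (b), we have

$$\sqrt{n\mu_{\ell-1}}\ge y_0^{\ell-1}\gtrsim y_0^{k_1}\ge w_0^{k_1}\ge\mu_{k_1}^p.$$

However, (a) and the definition of $k_2$ give $\mu_{\ell-1}\le\mu_{k_1}^{3p}$. The two inequalities are incompatible for small $\mu_0$. ∎

## 5 Limits on the Order of Convergence

We start with exact arithmetic. A step with $\omega=0$ would annihilate all the differences $d_i$ at once. The equal-rate condition rules this out, because it forces $|\Delta\nu|\gtrsim\mu$.

For $\tau>0$, let $z(\tau)$ be a positive point that satisfies (4) with $\nu=\tau$ and has

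$$w_0=\tau,\qquad w_i=3\tau/2,\qquad w_{-i}=\tau/2\qquad(i=1,\dots,N).$$

To see that it exists, regard $y_i$ and $x_i=w_i/y_i$, $i\ne0$, as functions of $a\ge0$. Then $a(a-t)$ is continuous, vanishes at $a=0$, and tends to infinity, so it takes the value $\tau$. The point $z(\tau)$ has gap $\tau$ and satisfies $w\ge(\mu/2)e$. By (5), it tends to the solution as $\tau\to0$.

Fix $T\ge2$ and $N=2T+1$, so that $n=4T+3$. Consider any $T$ steps from $z^0=z(\tau)$ that satisfy (E). All gaps are then at most $\beta\tau$. Fix an index $i$ that survives all $T$ steps, and define the nonincreasing sequence

$$\delta_k=\tau\prod_{j<k}\min(1,\omega_j).$$

For $j\le k$ with $j<T$, condition (E) gives $\omega_j\ge\bar\varphi\nu_j\ge\bar\varphi\nu_k\gtrsim\mu_k$. Since $|d_i^0|\ge\tau/(N+1)$, it follows from (8) that

$$\mu_k\gtrsim|d_i^k|\gtrsim\delta_k\gtrsim\mu_k^{k+1},\qquad \delta_{k+1}\gtrsim\delta_k\mu_k. \tag{13}$$

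In Case I, the centrality needed for Theorem 4.3 holds automatically, as we now show. Call a step *long* if $m\le-1/2$ and *short* otherwise.

**Lemma 5.1** *In Case I, for sufficiently small $\tau$, we have $w_0^k\ge a_k^2/2$ and $a_k\gtrsim\delta_k$ for all $k\le T$. Every short step has $a^+\ge a/8$.*

*Proof.* We show by induction that $t_k/a_k\lesssim\sqrt\tau$ and $a_k\gtrsim\delta_k$. Both hold initially, since $t_0\le n\tau$ and $a_0\ge\sqrt\tau$.

The first bound implies $w_0=a(a-t)\ge a^2/2$. Hence (2) and $1+m\ge0$ give

$$a^+\ge\frac{(1+m)a}{4}+\frac{s}{2a}. \tag{14}$$

Note also that $m\le1$ and that every multiplier in (6) equals $m+O(\sqrt\tau)$.

For a short step, (14) gives $a^+\ge a/8+s/(2a)$, and (6) gives $t^+\le2t+2Ns$. Thus $t^+/a^+\le16t/a+4Na\lesssim\sqrt\tau$, and $a^+\gtrsim\delta\ge\delta^+$.

For a long step, every multiplier in (6) is at most $-1/4$. Thus $t^+\le2Ns$, and $t^+/a^+\le4Na\lesssim\sqrt\tau$. Positivity of $x_i^+$ and $x_{-i}^+$ forces $s\ge\max(x_i,x_{-i})/4\ge|d_i|/4$. By (14) and (13), $a^+\ge s/2\gtrsim\delta\ge\delta^+$. ∎

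**Theorem 5.2** *Fix $q\in(q_*,2)$, $\beta\ge1$, $\bar\varphi>0$, $p\ge2$, and $T\ge2$. For all sufficiently small $\tau$, the following hold for every sequence of $T$ steps on $\mathrm{LCP}(2T+1)$ that starts at $z(\tau)$ and satisfies (E).*

*(i) In Case I, the sequence does not contain $\ell(q,2T+3)=O(\log T)$ consecutive $q$-fast steps.*

*(ii) In Case II, if (C) also holds, it does not contain $\ell(q,T+p)=O(\log(T+p))$ consecutive $q$-fast steps.*

*The constants in these two $O(\cdot)$ terms depend only on $q$.*

*Proof.* By (13), $|d_i^k|\ge\mu_k^{T+2}$ for all $k\le T$ when $\tau$ is small. In Case I, Lemma 5.1 and (13) also give $w_0^k\ge\mu_k^{2T+3}$. Now apply Theorem 4.3 from the first iterate of the supposed run, with exponent $2T+3$ in Case I and $T+p$ in Case II. ∎

The Q-order is determined by the slowest steps. The next result shows that, in Case I, order 2 cannot be recovered on average either.

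**Theorem 5.3** *Under the hypotheses of Theorem 5.2(i), there is $c=c(T,\beta,\bar\varphi)>0$ such that*

$$\mu_k\ge c\,\mu_0^{\,4^{(k+1)/3}},\qquad k=0,\dots,T.$$

*Proof.* Suppose that the $g\ge1$ steps starting at $z^j$ are short. At the first of them, $\mu_j\gtrsim\delta_j$. At each of the others, Lemma 5.1 and (5) give $\mu\gtrsim a_j^2\gtrsim\delta_j^2$. Hence (13) implies

$$\delta_{j+g}\gtrsim\delta_j\cdot\delta_j\cdot\delta_j^{2(g-1)}=\delta_j^{2g}.$$

A long step has $\delta^+\ge\delta/2$.

Divide the first $k$ steps into groups, each consisting of $g\ge0$ short steps followed by one long step. The last group may lack its long step. Up to a constant factor, each group raises $\delta$ to a power of at most

$$\max(1,2g)\le4^{(g+1)/3}.$$

This inequality is immediate for $g\le2$. It follows for larger $g$ by induction, because $3/2<4^{1/3}$. The numbers $g+1$ sum to at most $k+1$, and $\mu_k\gtrsim\delta_k$, so the result follows. ∎

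We turn to the asymptotic order. The next theorem does not assume (E), so it also covers feasible methods and methods with pure centering steps.

**Theorem 5.4** *Fix $q\in(q_*,2)$, $p\ge2$, and $\beta\ge1$. Let $\ell=\ell(q,p+1)$ and $N=2\ell+1$. Consider iterates of $\mathrm{LCP}(N)$ that satisfy (C) and have residual $\nu\bar r$ with $0\le\nu\le\beta\mu$.*

*Every such iterate with sufficiently small gap lies within distance $\mu^p$ of a positive point, with the same residual and gap, from which no $\ell$ consecutive steps to such iterates are all $q$-fast.*

*Consequently, if a method produces such iterates with $\mu_k\to0$, and eventually every $\ell$th iterate is perturbed in this way, then its Q-order is at most $q$.*

*Proof.* For each $i=1,\dots,N$, increase the larger of $x_i$ and $x_{-i}$ by $\mu^{p+1}$ and decrease the other by the same amount. This does not change $y$, $w_0$, the residual, or the gap. For small $\mu$, the new point is positive, because (C) gives $x_{\pm i}\ge\mu^p/(N+1)$. Its distance from the old point is $\sqrt{2N}\mu^{p+1}\le\mu^p$.

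Now $|d_i|\ge\mu^{p+1}$ for every $i=1,\dots,N$. Since $N>2\ell$, some index survives the next $\ell$ steps, whatever they are. Theorem 4.3, with exponent $p+1$, shows that these steps are not all $q$-fast. Under repeated perturbation, it follows that $\mu_{k+1}>\mu_k^q$ infinitely often. ∎

## 6 Superlinear Convergence

In this final section, we show that neither threshold can be lowered. We consider any monotone LCP and any fixed residual direction $\bar r$, possibly zero, under the following assumption.

**Assumption 1** *The problem has $n\ge2$ and a unique solution $(x^*,y^*)$, at which exactly one index is degenerate.*

Label the degenerate index 0, and let $K$ be the set of the other indices. Implied constants may now depend on the problem data, but not on the number of steps. We write $A\asymp B$ when $A\lesssim B\lesssim A$.

We first normalize the problem. Let $B=\{i:x_i^*>0\}$. The submatrix $M_{BB}$ is nonsingular. Otherwise, a small move of $x_B^*$ along a null vector, with its sign chosen to keep $y_0\ge0$, would give a second solution. A principal pivot can therefore exchange $x_B$ and $y_B$. This preserves monotonicity and the equations (2), and it transforms $\bar r$ linearly.

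We may thus assume that $x^*=0$, $h_0=0$, and $h_K>0$. Then $M_{00}>0$, since otherwise a small increase in $x_0$ would give another solution. Scaling $x_0$ and $y_0$ by reciprocal factors, we may take $M_{00}=1$. Every point with residual $\nu\bar r$ now satisfies

$$y_0=x_0+O(\|x_K\|+\nu),\qquad y_K=h_K+O(\|x\|+\nu). \tag{15}$$

In this section, we set $a=\sqrt{w_0}$ and $b=\max_{i\in K}w_i$.

**Lemma 6.1** *Let $z>0$ be near the solution, with $\nu\le2\mu$ and $\mu=o(a)$. Let $1\le\alpha\le3$, $0\le s\le a^2$, and $0\le\nu^+\le\nu$. Then the point $z^+$ determined by (2) and the residual $\nu^+\bar r$ satisfies $\|x^+\|=O(a)$, $y_K^+>0$, and*

$$w_i^+=(1-\alpha)w_i+s+O\big((b+s)a\big),\qquad i\in K. \tag{16}$$

*Both $x_0^+$ and $y_0^+$ are of the form*

$$(1+o(1))\,\frac{(2-\alpha)a^2+s}{2a}+O(b+s+\nu^+). \tag{17}$$

*Proof.* By (15), $\|x_K\|=O(b)$ and $y_0-x_0=O(\mu)$. Hence $x_0$ and $y_0$ are both $(1+o(1))a$. Equation (2) for index 0, together with (15) at $z^+$, shows that $x_0^+$ and $y_0^+$ both equal

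$$\frac{(2-\alpha)a^2+s}{x_0+y_0}+O(\|x_K^+\|+\nu^+).$$

It follows that $x_0^+$ and $\Delta y_K$ are $O(a+\|x_K^+\|)$. For $i\in K$, equation (2) reads

$$y_ix_i^+=(1-\alpha)w_i+s-x_i\Delta y_i.$$

Thus $\|x_K^+\|\lesssim b+s+b\|x_K^+\|$, and so $\|x_K^+\|=O(b+s)=O(\mu)$. This proves (17) and shows that $\|x^+\|$ and $\Delta y_K$ are $O(a)$. In particular, $y_K^+>0$. Finally, (16) follows from (3). ∎

**Theorem 6.2** *Suppose that Assumption 1 holds. Fix either case, $q\in(1,q_*)$, and $\gamma\in(0,1]$. Let $z^0>0$ be sufficiently close to the solution, with $w^0\ge\gamma\mu_0e$ and $\nu_0=\mu_0$. Then there is an infinite sequence of steps from $z^0$ such that*

*(i) every step after the first is $q$-fast;*

*(ii) $\varphi_k\ge1/2$ and $\mu_k=\nu_k$ for all $k$;*

*(iii) condition (C) holds with $p=2$.*

*These conclusions persist if, before each step, the iterate is displaced by an arbitrary vector $(u,Mu)$ with $\|u\|\le\mu^2$. The equality in (ii) then refers to the iterates before displacement.*

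*Proof.* Fix $\hat q\in(q,q_*)$. Put $\hat\rho=1/(2-\hat q)$ in Case I and $\hat\rho=\hat q$ in Case II. By the calculation in (10),

$$1<\hat q\le\hat\rho<\frac12+\frac1{\hat q}<\frac32. \tag{18}$$

We alternate two kinds of steps. Each starts from a point near the solution with $\nu=(1+o(1))\mu$.

*Single step.* Suppose that

$$w_0\gtrsim\mu^{\hat q}, \tag{19}$$

as is true initially. Take $\alpha=1$ and $s=w_0^{\hat\rho}$, and let $\nu^+$ range over $[0,w_0/(2n)]\subset[0,\nu]$. By (18) and (19),

$$\mu=o(a),\qquad \mu a\lesssim w_0^{1/\hat q+1/2}=o(s).$$

Lemma 6.1 gives $w_i^+=(1+o(1))s$ for $i\in K$, and it shows that $x_0^+$ and $y_0^+$ are $(1+o(1))a/2$. Hence $z^+>0$ and

$$\mu^+=(1+o(1))\frac{w_0}{4n},\qquad w_i^+=(1+o(1))(4n\mu^+)^{\hat\rho}\quad(i\in K). \tag{20}$$

These estimates are uniform in $\nu^+$. The function $\mu^+-\nu^+$ is continuous and changes sign on the stated interval, so we can choose $\nu^+=\mu^+$. Since $\mu^+\le(1/4+o(1))\mu$, this choice has $\varphi\ge1/2$.

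*Double step.* Suppose that

$$\tfrac12(4n\mu)^{\hat\rho}\le w_i\le\tfrac32(4n\mu)^{\hat\rho}\qquad(i\in K), \tag{21}$$

as is true after a single step. Then $a^2=(1+o(1))n\mu$. Take

$$s=2(4n\mu)^{\hat\rho},\qquad \alpha=2+\frac{s-2a\bar a}{a^2},\qquad
\bar a=\begin{cases}s/(2a)&\text{in Case I},\\ s^{\hat q/2}&\text{in Case II},\end{cases}$$

and let $\nu^+$ range over $[0,s]\subset[0,\nu]$.

In Case I, $\alpha=2$ and $\bar a^2\asymp s^{2-1/\hat\rho}=s^{\hat q}$. In Case II, $\alpha=2+o(1)$ and $\bar a^2=s^{\hat q}$. In both cases, $b\le s=o(\bar a)$ and $(2-\alpha)a^2+s=2a\bar a$. Lemma 6.1 therefore shows that $x_0^+$ and $y_0^+$ are $(1+o(1))\bar a$, and that $s/5\le w_i^+\le4s/5$ for $i\in K$. Hence $z^+>0$, $\mu^+<s$, and

$$\mu^+\asymp\mu^{\hat\rho},\qquad w_0^+\asymp(\mu^+)^{\hat q},\qquad w_i^+\asymp\mu^+\quad(i\in K). \tag{22}$$

Again we can choose $\nu^+=\mu^+$, and then $\varphi\ge1/2$.

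The constants in (22) depend only on $n$ and $\hat q$. Thus (22) restores (19) with a fixed constant. Since $\|x^+\|=O(\sqrt\mu)$, the iterates remain near the solution, and the alternation can continue indefinitely. Both kinds of steps are admissible, because $\theta=\alpha-\varphi\ge0$ and $\sigma=s/(\alpha\mu)>0$.

Each double step has $\mu^+\lesssim\mu^{\hat\rho}$. Each single step after the first has $\mu^+\lesssim w_0\lesssim\mu^{\hat q}$. Since $\hat\rho\ge\hat q>q$, assertion (i) follows. We have already arranged (ii). By (18), (20), and (22), all products are at least $\mu^{3/2}$, which gives (iii).

Finally, the iterates are bounded, so every component of $z$ is $\gtrsim\mu^{3/2}$. A displacement of size $O(\mu^2)$ therefore changes each component, each product, and the gap by a factor $1+o(1)$, and a displacement $(u,Mu)$ leaves the residual unchanged. Conditions (19) and (21) and the relation $\nu=(1+o(1))\mu$ continue to hold, so the same argument applies. ∎

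The problem $\mathrm{LCP}(N)$ satisfies Assumption 1, and for small $\tau$ the points $z(\tau)$ are admissible starting points in Theorem 6.2. We arrive at the following conclusion.

**Corollary 6.3** *The thresholds $\sqrt5-1$ in Case I and $(1+\sqrt{17})/4$ in Case II cannot be lowered in either Theorem 5.2 or Theorem 5.4.*

We have not determined the best average order in Case I. The construction above multiplies $\log(1/\mu)$ by about $\hat q/(2-\hat q)$ every two steps, so its average order approaches $((1+\sqrt5)/2)^{1/2}\approx1.272$. The upper bound from Theorem 5.3 is $4^{1/3}\approx1.587$.
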